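# A CUBE ROOT TERM IN THE SIMULTANEOUS NORMAL APPROXIMATION OF RUNNING REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welsh (1996) found the bias and variance, at a fixed point, of local polynomial regression quantile estimators of regression and spread functions and their derivatives. We standardise these estimators by their true first order bias and variance, and expand the distribution of their largest absolute deviation over an interval. We assume a scalar covariate, an interval interior to its support, smooth regression and spread functions, a smooth compactly supported kernel, and an error density which is positive and Lipschitz near the quantiles of interest. For polynomials of degree $p$, the bandwidth must satisfy $nh\ge n^{\epsilon_0}$ for some $\epsilon_0>0$ and $nh^{2p+3}=o(\log n)$. Up to logarithms, the Bahadur representation bounds the error of the Gaussian approximation by $(nh)^{-1/4}$. We reduce this to $(nh)^{-1/3}$ and show that the exponent is exact for every $p\ge1$. The leading error term is explicit and makes Gaussian bands undercover. After it is removed, the error is at most $(nh)^{-3/8}$, again up to logarithms.

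*Key words and phrases:* Bahadur representation, confidence band, coverage error, cube root asymptotics, local regression, regression quantiles.

## 1. Introduction

Suppose that we observe $(Y_1,X_1),\dots,(Y_n,X_n)$ from the model
$$Y_i=m(X_i)+s(X_i)e_i,\qquad 1\le i\le n,\tag{1.1}$$
where the $e_i$ are independent with distribution function $F$ and are independent of the scalar covariates. The regression function $m$, the spread function $s$ and their derivatives can be estimated robustly by fitting kernel weighted polynomial regression quantiles (Koenker and Bassett (1978), Chaudhuri (1991)). Theorem 3.1 of Welsh (1996) gives the asymptotic bias and variance of these running regression quantiles at a fixed point, and its corollary covers the running interquartile range. Fitted curves are usually read as a whole, so we need to know how accurately this description holds at all points simultaneously.

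Write $N=nh$, where $h$ is the bandwidth. Uniform Bahadur representations were obtained by Kong, Linton and Xia (2010), Guerre and Sabbah (2012) and Lee, Song and Whang (2015). On the standardised scale, the remainder in Guerre and Sabbah is of order $(\log^3 n/N)^{1/4}$. Sabbah (2014) derived the limit law of the maximal deviation. Chao, Proksch, Dette and Härdle (2017) treated multivariate local constant fits, and Cattaneo, Feng and Shigida (2024) partitioning estimators. A representation with this remainder bounds the error in approximating the maximal deviation by a Gaussian maximum by $N^{-1/4}$, up to logarithms. We know of no better bound for polynomials of degree $p\ge1$.

There are reasons to expect $N^{-1/2}$. This is, up to logarithms, the error for bands based on local least squares (Neumann and Polzehl (1998)). Moreover, Portnoy (2012) showed that, under a condition on the design, parametric regression quantiles are normal to within $n^{-1/2}(\log n)^{3/2}$ in spite of their Bahadur remainder. Mammen, Van Keilegom and Yu (2019) also went beyond the Bahadur representation, in expanding moments of local constant fits.

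In this paper we show that the correct exponent is $1/3$. Let $M_n$ be the maximal deviation after standardising by the true first order bias and variance, and let $M$ be its Gaussian counterpart. Under Conditions (i)–(v) of Section 2, and given the design, the distribution functions of $M_n$ and $M$ differ by at most $N^{-1/3}(\log n)^C$. If $t$ is the $\pi_0$ quantile of $M$ for a fixed $\pi_0$, then
$$P(M_n\le t\mid X)=\pi_0-\{\kappa+o(1)\}\,\pi_0\log(1/\pi_0)\,\{2\log(1/h)\}^{2/3}N^{-1/3}\tag{1.2}$$
for an explicit constant $\kappa$, which is positive for local linear estimation of the curve. For every $p\ge1$ and every derivative, the coverage falls short by at least a multiple of $(\log n/N)^{1/3}$.

The Bahadur remainder is centred, so its value at the maximiser of the Gaussian process has no first order effect. However, it is rough, and maximising over nearby points adds the maximum of a Brownian motion with parabolic drift. This mechanism is known for processes whose *mean* has a peak; see Barbour (1975), Daniels and Skyrme (1985) and Janson, Louchard and Martin-Löf (2010). Here the peak is random and has many competitors, and a larger term of order $N^{-1/4}$ must be shown to cancel.

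Section 2 gives the conditions and definitions, Section 3 the results and proofs, and Section 4 two examples.

## 2. Running Regression Quantiles and Their Gaussian Counterparts

Fix integers $0\le r\le p$, levels $0<\alpha_1<\dots<\alpha_{k_0}<1$ and a compact interval $\mathcal X$ of positive length. We assume that (1.1) holds and that

(i) the $X_i$ are independent with a common density $g$ which is continuous and positive on a neighbourhood of $\mathcal X$;

(ii) on that neighbourhood, $m$ and $s$ have $p+1$ continuous derivatives and $s>0$;

(iii) $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere, and $K''$ is Lipschitz on $\mathbb R$;

(iv) near each $\xi_k=F^{-1}(\alpha_k)$, $F$ has a positive Lipschitz density $f$; and

(v) $nh\ge n^{\epsilon_0}$ for some $\epsilon_0>0$, and $nh^{2p+3}=o(\log n)$.

No moments of $F$ are required. Put $L=\log n$, $f_k=f(\xi_k)$ and $q_k=m+\xi_ks$. Let $z(v)=(1,v,\dots,v^p)^T$, with components numbered from $0$, and set
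$$S_p=\int zz^TK,\qquad K_p(v)=S_p^{-1}z(v)K(v),\qquad K_*=K_{p,r}/\|K_{p,r}\|,$$
where $\|\cdot\|$ is the $L^2$ norm. We use the coordinates $u=x/h\in\mathcal U=\mathcal X/h$ and $u_i=X_i/h$, and write $s_i=s(X_i)$.

**• The standardised estimator**

Let $\hat\beta(\alpha;x)$ be any measurable minimiser of
$$\sum_i\rho_\alpha\{Y_i-z(X_i-x)^T\beta\}K\{(X_i-x)/h\},\qquad \rho_\alpha(y)=y\{\alpha-1(y<0)\}.$$
For nonzero constants $A_k$, we estimate the $r$th derivative of $Q=\sum_kA_kq_k$ by $\hat Q^{(r)}(x)=r!\sum_kA_k\hat\beta_r(\alpha_k;x)$. This includes single quantile curves and interquantile ranges. Define
$$H(u)=N^{-1}\sum_i(zz^TK)(u_i-u)/s_i,\qquad \lambda_i(u)=H(u)^{-1}(zK)(u_i-u),$$
$$\gamma_k(u)=N^{-1}\sum_i\lambda_i(u)q_k(X_i)/s_i,\qquad \sigma(u)^2=N^{-1}\sum_i\lambda_{ir}(u)^2,\qquad c_i(u)=\lambda_{ir}(u)/\sigma(u).$$
Let $\Gamma$ be the matrix with entries $\min(\alpha_k,\alpha_l)-\alpha_k\alpha_l$. Put $w_k=A_k/(f_k\sigma_0)$, with $\sigma_0>0$ chosen so that $w^T\Gamma w=1$. The first order conditional bias and variance are
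$$\mathrm{bias}_n(x)=r!h^{-r}\sum_kA_k\gamma_{kr}(u)-Q^{(r)}(x),\qquad \mathrm{var}_n(x)=(r!)^2n^{-1}h^{-2r-1}\sigma_0^2\sigma(u)^2 .$$
We study
$$T_n(x)=\frac{\hat Q^{(r)}(x)-Q^{(r)}(x)-\mathrm{bias}_n(x)}{\mathrm{var}_n(x)^{1/2}},\qquad M_n=\sup_{x\in\mathcal X}|T_n(x)|.$$

**• The Gaussian process and the correction**

Let $\zeta=(\zeta_1,\dots,\zeta_n)$ consist of independent $N(0,\Gamma)$ vectors, and set
$$Z_k(u)=N^{-1/2}\sum_i\lambda_i(u)\zeta_{ik},\qquad G(u)=N^{-1/2}\sum_ic_i(u)w^T\zeta_i,\qquad M=\max_{\mathcal U}|G|.$$
Then $G$ has unit variance, and has the covariance of the linear term in the Bahadur representation of $T_n$. Let $\Phi_n$ and $\phi_n$ be the distribution function and density of $M$ given the design. We write $\Phi$ and $\phi$ for those of the standard normal law. Define
$$b_{ik}(u)=f_kN^{1/2}\{z(u_i-u)^T\gamma_k(u)-q_k(X_i)\},\qquad \tau_{ik}(u,\theta)=\{z(u_i-u)^T\theta+b_{ik}(u)\}/s_i,$$
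$$d_{ik}(u)=\frac{d}{du}\tau_{ik}\{u,Z_k(u)\},\qquad V(u)=N^{-1}\sum_{i,k}c_i(u)^2w_k^2|d_{ik}(u)|.$$
Thus $d_{ik}$ measures how fast the fitted polynomial moves at $X_i$ as the window moves. Let $u^*$ maximise $|G|$ and put
$$\Delta=c_*V(u^*)^{2/3}|G''(u^*)|^{-1/3},\qquad \Delta_n(t)=E(\Delta\mid M=t),$$
with $\Delta=0$ if $u^*$ is an end point. Here $c_*=E\max_{v\in\mathbb R}\{B(v)-v^2/2\}=0.99619\ldots$, where $B$ is two-sided Brownian motion (Janson, Louchard and Martin-Löf (2010)). The versions of $\phi_n$ and $\Delta_n$ which we use are specified after (3.8).

**• The design**

By Bernstein's inequality and the Borel–Cantelli lemma, almost surely $N^{-1}\#\{i:u_i-u\in I\}-g(hu)|I|\to0$, uniformly in $u\in\mathcal U$ and intervals $I\subset[-4,4]$. We fix a design sequence with this property and condition on it throughout.

Sums over a window can then be replaced by integrals. With $g$ and $s$ evaluated at $hu$, this gives $H=(g/s)S_p+o(1)$, $H'=o(1)$, $\sigma^2=s^2g^{-1}\|K_{p,r}\|^2+o(1)$ and $\sigma'=o(1)$. The functions $\lambda_i$ and $c_i$ vanish for $|u_i-u|\ge1$. They and their first two derivatives are uniformly bounded and Lipschitz, and for $j=0,1$,
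$$\lambda_i^{(j)}(u)=(-1)^j(s/g)K_p^{(j)}(u_i-u)+o(1),\qquad c_i^{(j)}(u)=(-1)^jg^{-1/2}K_*^{(j)}(u_i-u)+o(1).\tag{2.1}$$
Since $\gamma_k$ is a weighted least squares fit, subtracting a Taylor polynomial of degree $p$ from $q_k$ leaves $b_{ik}$ unchanged. Hence
$$b_{ik}^{(j)}(u)=O(N^{1/2}h^{p+1})=o(L^{1/2}),\qquad j\le2,\quad|u_i-u|\le4.\tag{2.2}$$
In the same way $\mathrm{bias}_n=O(h^{p+1-r})$. Also, $\mathrm{var}_n$ is asymptotic to the variance obtained by Welsh (1996).

## 3. Theoretical Results

### 3.1. Theorems

We begin with the expansion.

**Theorem 3.1.** *Suppose that Conditions* (i)–(v) *hold. There is a constant $C$ such that, almost surely for all large $n$,*
$$\Big|P(M_n\le t+y\mid X)-\Phi_n(t)-\phi_n(t)\{y-N^{-1/3}\Delta_n(t)\}\Big|\le(\log n)^CN^{-3/8}\tag{3.1}$$
*whenever $n^{-1}\le\Phi_n(t)\le1-n^{-1}$ and $|y|\le N^{-1/4}$. For these $t$, both $\phi_n(t)$ and $\phi_n(t)\Delta_n(t)$ are at most $(\log n)^C$.*

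The proof has three parts. We write $T_n$ as $G$ plus a rough term driven by variables independent of $\zeta$. We then describe $\zeta$ given the height of its maximum. Finally, we compute how much the rough term raises the maximum on average.

Below, $c$ and $C$ are positive constants which may change from line to line. Both $A\lesssim A'$ and $A=\tilde O(A')$ mean $|A|\le CL^CA'$. An event holds *with high probability* if it fails with probability $O(n^{-C})$ for every $C$.

Write $e_i=F^{-1}(U_i)$ with $U_i$ uniform, and put $\eta=L^2N^{-1/2}$. The levels $\alpha_k$ divide $[0,1]$ into cells. Let $\mathcal N$ consist of the two end pieces of every cell, each being the fraction $\eta/2$ of its cell. Take independent variables $I_i$, Bernoulli with mean $\eta$, and $U_i^*$, uniform on $\mathcal N$. We let $U_i=U_i^*$ if $I_i=1$, and otherwise draw $U_i$ uniformly from the complement of $\mathcal N$. Put
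$$\psi_k(U)=\alpha_k-1(U\le\alpha_k),\qquad \chi_{ik}(\delta)=I_i\{\alpha_k-1(U_i^*\le\alpha_k+\delta)\}+\delta .$$
Let $c_0$ be half the length of the shortest cell. For $|\delta|<c_0\eta$ we have $E\chi_{ik}(\delta)=0$ and
$$\alpha_k-1(U_i\le\alpha_k+\delta)=(1-I_i)\psi_k(U_i)+\chi_{ik}(\delta)-\delta.\tag{3.2}$$

**Lemma 3.1.** *Let $i$ range over a fixed set of at most $CN$ indices. Let $\omega_i,\delta_i,\bar\delta_i$ be nonrandom functions, with Lipschitz constants at most $n^C$, of a parameter of fixed dimension and norm at most $n^C$. Suppose that $|\omega_i|\le C$ and $|\delta_i|,|\bar\delta_i|<c_0\eta$. Then with high probability, for all values of the parameter,*
$$N^{-1/2}\sum_i\omega_i\chi_{ik}(\delta_i)\lesssim N^{-1/4}\max_i|\omega_i|+N^{-1/2},$$
$$N^{-1/2}\sum_i\omega_i\{\chi_{ik}(\delta_i)-\chi_{ik}(\bar\delta_i)\}\lesssim\max_i|\delta_i-\bar\delta_i|^{1/2}+N^{-1/2}.$$

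*Proof.* The variables $\chi_{ik}(\delta_i)$ and $\chi_{ik}(\delta_i)-\chi_{ik}(\bar\delta_i)$ are centred and bounded, with variances at most $\eta$ and $|\delta_i-\bar\delta_i|$ respectively. Bernstein's inequality gives the bounds on a net of polynomial size, chosen so fine that each function moves by at most $n^{-2}$ between a point and the net. It also shows that, at every net point, only $\tilde O(1)$ indices have $I_i=1$ and $U_i^*$ within $n^{-2}$ of one of their thresholds. Passing from the net to a general point therefore costs $\tilde O(N^{-1/2})$. ∎

Define
$$R_k(u,\theta_k)=N^{-1/2}\sum_i\lambda_i(u)\chi_{ik}\{N^{-1/2}\tau_{ik}(u,\theta_k)\},\qquad R(u,\theta)=\sum_kw_kR_{kr}(u,\theta_k)/\sigma(u).$$
We apply Lemma 3.1 on each of $O(n)$ intervals of length two and use (2.2). This gives an event $\mathcal E$ of high probability, depending only on $(I_i,U_i^*)_{i\le n}$, on which
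$$R(u,\theta)\lesssim N^{-1/4},\qquad R(u,\theta)-R(u',\theta')\lesssim N^{-1/4}(|u-u'|+|\theta-\theta'|)^{1/2}+N^{-1/2}\tag{3.3}$$
whenever all $|\theta_k|,|\theta_k'|\le3L$. The same bounds hold for each $R_k$.

Call $\zeta$ *regular* if, for all $k,u,u'$,
$$\max_{j\le2}|Z_k^{(j)}(u)|\le L,\qquad |Z_k''(u)-Z_k''(u')|\le L(|u-u'|+n^{-1}).$$
Gaussian tail bounds on a net of mesh $n^{-4}$, together with the bound $|\zeta|\le n$, show that $\zeta$ is regular with high probability. The same holds, uniformly, for orthogonal projections of $\zeta$ in its covariance inner product, because these have smaller variances.

**Lemma 3.2.** *The variables can be constructed so that $\zeta$ is independent of $(I_i,U_i^*)_{i\le n}$ and, with high probability,*
$$\sup_{u\in\mathcal U}|T_n(hu)-G(u)-R\{u,Z(u)\}|\lesssim N^{-3/8}.$$

*Proof.* We use Theorem 4 of Komlós, Major and Tusnády (1975). It couples independent uniform variables with a Kiefer process $\mathcal K$ so that
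$$P\Big[\max_{j\le n}\sup_\alpha\Big|\sum_{l\le j}\{\alpha-1(U_l\le\alpha)\}-\mathcal K(\alpha,j)\Big|>(C\log n+y)\log n\Big]\le Ce^{-cy}.$$
Order the $X_i$ and split the indices into consecutive blocks of length $\lceil N\rceil$, the last possibly shorter. Removing $\mathcal N$ does not change the relative sizes of the cells. So for each block, independently of everything else, we can construct a sequence $U_l'$ uniform off $\mathcal N$, and a Brownian motion $\mathbb B$ with covariance $\Gamma$, such that with high probability
$$\max_{j\le\lceil N\rceil}\Big|\sum_{l\le j}\psi(U_l')-\mathbb B(j)\Big|\lesssim1.$$

Assign the $U_l'$ in turn to those indices of the block which have $I_i=0$. With high probability, the number of such indices among the first $j$ is $(1-\eta)j+\tilde O(N^{1/4})$ for all $j$. By the modulus of continuity of $\mathbb B$, the $j$th partial sum of $(1-I_i)\psi(U_i)$ in the block is then
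$$(1-\eta)^{-1/2}\mathbb B\{(1-\eta)j\}+\tilde O(N^{1/8}).$$
Let the $\zeta_i$ be the increments of the first term. They have the required law and independence. A window meets a bounded number of blocks, and $\lambda_i(u)$ has bounded variation in $i$. Summation by parts gives, uniformly in $u$,
$$N^{-1/2}\sum_i\lambda_i(u)(1-I_i)\psi_k(U_i)=Z_k(u)+\tilde O(N^{-3/8}).\tag{3.4}$$

Now write a candidate polynomial as $z(u_i-u)^T\{\gamma_k(u)+\theta/(f_kN^{1/2})\}$. The observation $Y_i$ lies on or below it exactly when $U_i\le\alpha_k+\delta_{ik}$, where, for $|\theta|\le3L$ and $|u_i-u|\le4$,
$$\delta_{ik}=F(\xi_k+N^{-1/2}\tau_{ik}/f_k)-\alpha_k=N^{-1/2}\tau_{ik}(u,\theta)+\tilde O(N^{-1}).$$
Put $\Psi_k(u,\theta)=N^{-1/2}\sum_i\lambda_i(u)\{\alpha_k-1(U_i\le\alpha_k+\delta_{ik})\}$. Then $-H\Psi_k/f_k$ is a subgradient of the convex objective function. The definitions of $H$ and $\gamma_k$ give $N^{-1}\sum_i\lambda_i\tau_{ik}=\theta$. So (3.2), (3.4) and Lemma 3.1 show that, with high probability and uniformly,
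$$\Psi_k(u,\theta)=Z_k(u)+R_k(u,\theta)-\theta+\tilde O(N^{-3/8}).$$

Let $\theta^*=Z_k(u)+R_k\{u,Z_k(u)\}$. If $|\theta-\theta^*|\le N^{-1/4}$, then (3.3) gives $\Psi_k=\theta^*-\theta+\tilde O(N^{-3/8})$. For large $C$, the subgradient therefore points strictly outward on the sphere $|\theta-\theta^*|=L^CN^{-3/8}$. By convexity every minimiser $\hat\theta_k$ lies in the corresponding ball. Since $T_n=\sum_kw_k\hat\theta_{kr}/\sigma$, the lemma follows. ∎

We turn to the Gaussian maximum. After a linear change of coordinates, $\zeta$ is a standard normal vector and $G(u)=\langle\ell(u),\zeta\rangle$ with $|\ell(u)|=1$. By (2.1), $|\ell'|\to\|K_*'\|>0$ uniformly, and $\ell''$ is bounded and Lipschitz. Moreover,
$$1-|\langle\ell(u),\ell(u')\rangle|\ge c\min(1,|u-u'|^2).\tag{3.5}$$
For small $|u-u'|$ this follows from Taylor's theorem, and for $|u-u'|\ge2$ the inner product is zero. In between, the inner product converges uniformly to the autocorrelation of $K_*$. This has modulus less than one at nonzero lags because $K_*$ has compact support.

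The following decomposition is a form of Rice's formula for the global maximum. See Azaïs and Wschebor (2005) and, for the threshold $t_0$, Taylor, Loftus and Tibshirani (2016) and Azaïs, Dalmao and De Castro (2024).

Let $\Omega$ be the set of $\omega=(\varepsilon,u,\zeta^0)$ with $\varepsilon=\pm1$ and $u\in\mathcal U$, where $\zeta^0$ is orthogonal to $\ell(u)$ and, for interior $u$, also to $\ell'(u)$. Let $P_u$ be the standard normal law on this space of vectors $\zeta^0$. Put
$$\zeta_t(\omega)=\varepsilon\{t\ell(u)+\zeta^0\},\qquad J_t(\omega)=t|\ell'(u)|^2-\langle\ell''(u),\zeta^0\rangle .$$
At $\zeta=\zeta_t(\omega)$ we have $\varepsilon G(u)=t$ and $\varepsilon G''(u)=-J_t$. By the triangle inequality, the set of $t\ge0$ for which $M\{\zeta_t(\omega)\}=t$ is a half line $[t_0(\omega),\infty)$, possibly empty. Call $a=t-t_0(\omega)$ the *margin*. If $a\ge0$, comparison with $\zeta_{t_0}(\omega)$ and (3.5) show that, at $\zeta_t(\omega)$,
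$$|G(u')|\le t-ca\min(1,|u'-u|^2),\qquad\text{and}\quad J_t\ge ca\ \text{ for interior }u.\tag{3.6}$$

For each sign $\varepsilon$ define
$$\nu_t(d\omega)=1\{t\ge t_0(\omega)\}\,(2\pi)^{-1/2}|\ell'(u)|^{-1}J_t(\omega)\,P_u(d\zeta^0)\,du\tag{3.7}$$
over the interior of $\mathcal U$, and $\nu_t(d\omega)=1(t\ge t_0)P_u(d\zeta^0)$ over each end point. Put $\mu_t=\phi(t)\nu_t$. Then, for measurable $\varphi\ge0$,
$$E\varphi(\zeta)=\int_0^\infty\!\!\int\varphi\{\zeta_t(\omega)\}\,\mu_t(d\omega)\,dt.\tag{3.8}$$

To verify this, note that $M(\zeta)$ is convex and hence differentiable almost everywhere. The maximising vector $\varepsilon\ell(u)$ is therefore almost surely unique, and by (3.5) so is $(\varepsilon,u)$. Thus almost every $\zeta$ equals $\zeta_t(\omega)$ for exactly one pair with $t\ge t_0(\omega)$. For interior $u$, express $\zeta^0$ in a continuously differentiable orthonormal frame. The derivatives of $\zeta_t(\omega)$ with respect to $t$ and the frame coordinates are orthonormal and span $\ell'(u)^\perp$. The derivative with respect to $u$ has component $\pm J_t/|\ell'|$ along $\ell'$. The area formula now gives the interior part of (3.8), and the end point part is immediate.

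We take $\phi_n(t)=\mu_t(\Omega)$ and $\phi_n(t)\Delta_n(t)=\int\Delta\{\zeta_t(\omega)\}\mu_t(d\omega)$.

**Lemma 3.3.** *If $n^{-1}\le\Phi_n(t)\le1-n^{-1}$, then $t\asymp L^{1/2}$ and $\phi_n(t)\lesssim1$. Moreover,*
$$\|\mu_{t'}-\mu_t\|_{TV}\lesssim|t'-t|\quad\text{for }|t'-t|\le1/t,\qquad \mu_t(a<a_0)\lesssim a_0\quad\text{for }a_0>0.$$

*Proof.* The measures $\nu_t$ increase with $t$, so $\phi_n/\phi$ is nondecreasing. As in Chernozhukov, Chetverikov and Kato (2014), this gives $\phi_n(t')\le\phi(t')/\{1-\Phi(t')\}\le t'+1$ for all $t'\ge0$.

By Rice's upcrossing formula, $|G|$ exceeds $t'$ somewhere in a given unit interval with probability at most $Ce^{-t'^2/2}$. Hence $n^{-1}\le Ch^{-1}e^{-t^2/2}$ and $t\le CL^{1/2}$. Values of $G$ at points two units apart are independent, so $n^{-1}\le\{2\Phi(t)-1\}^{c/h}$. This gives $t\ge cL^{1/2}$ and $h^{-1}e^{-t^2/2}\lesssim1$.

The Gaussian correlation inequality (Royen (2014)) states that a centred Gaussian measure gives an intersection of symmetric convex sets at least the product of their masses. Applying it to unit intervals yields
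$$-\log\Phi_n(t-2/t)\le Ch^{-1}e^{-t^2/2}\lesssim1.$$

The function $\log\Phi_n$ is concave, because $M$ is convex and Gaussian measures are log-concave (Prékopa (1973)). So $\phi_n/\Phi_n$ is nonincreasing off a null set. Taking one-sided limits and using the monotonicity of $\phi_n/\phi$, we see that it is nonincreasing everywhere. Consequently, on $[t-1/t,\infty)$,
$$\phi_n/\Phi_n\le-t\log\Phi_n(t-2/t)\lesssim1.$$
For $t-1/t\le t'<t''\le t+1/t$, it follows that
$$\phi_n(t'')\le\phi_n(t')\Phi_n(t'')/\Phi_n(t')\le\phi_n(t')+\tilde O(t''-t').$$
Since $\phi(t')/\phi(t'')=1+O\{t(t''-t')\}$, the *positive* measure $\phi(t)(\nu_{t''}-\nu_{t'})$ has mass $\tilde O(t''-t')$. This proves the total variation bound.

Finally, $\nu_{t-a_0}$ gives no mass to $\{t_0>t-a_0\}$, so $\mu_t(a<a_0)\le\phi(t)(\nu_t-\nu_{t-a_0})(\Omega)\lesssim a_0$ for $a_0\le1/t$. For larger $a_0$ the bound follows from $\phi_n(t)\lesssim1$. ∎

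*Proof of Theorem 3.1.* Put $\tilde M(\zeta)=\sup_u|G(u)+R\{u,Z(u)\}|$. By Lemma 3.2 and $\phi_n(t)\lesssim1$, it suffices to prove (3.1) for $\tilde M$ and $|y|\le2N^{-1/4}$.

Call $\omega$ regular if $\zeta^0$ is. For such $\omega$ and $t'=O(L^{1/2})$, the vector $\zeta_{t'}(\omega)$ satisfies the regularity bounds with $2L$ in place of $L$. By (3.7) and the Cauchy–Schwarz inequality, irregular $\omega$ contribute $O(n^{-1})$ to $\mu_t(\Omega)$ and to $\int\Delta\,d\mu_t$.

*Step 1: reduction to an average.* Condition on $(I_i,U_i^*)_{i\le n}$ in $\mathcal E$. Choose $d_n=L^CN^{-1/4}$ so that $|R|+|y|\le d_n/2$ on the range in (3.3). For regular $\zeta$, the events $\{\tilde M\le t+y\}$ and $\{M\le t\}$ can differ only when $|M-t|\le d_n$. By (3.8) and Lemma 3.3, the difference of their probabilities is
$$\int\!\!\int_{t-d_n}^{t+d_n}\big[1\{\tilde M(\zeta_{t'}(\omega))\le t+y\}-1(t'\le t)\big]\,dt'\,\mu_t(d\omega)+\tilde O(N^{-1/2}).\tag{3.9}$$
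Let $\Omega_1$ be the set of regular $\omega$ with $a\ge N^{-1/8}$. Its complement has mass $\tilde O(N^{-1/8})$, and so contributes $\tilde O(N^{-3/8})$.

For $\omega\in\Omega_1$ and $|t'-t|\le d_n$, the margin at height $t'$ is at least $a/2$. By (3.3) and (3.6), $\tilde M\{\zeta_{t'}(\omega)\}$ is the supremum of $\varepsilon(G+R)$ over $|u'-u|\le L^CN^{-1/16}$. In this range, changing the height from $t$ to $t'$ changes $\varepsilon G(u')$ by
$$(t'-t)\langle\ell(u),\ell(u')\rangle=t'-t+\tilde O(N^{-3/8}).$$
It changes $Z$ by $O(d_n)$, and hence $R$ by $\tilde O(N^{-3/8})$. Writing $\Theta(\omega)=\tilde M\{\zeta_t(\omega)\}-t$, we obtain $\tilde M\{\zeta_{t'}(\omega)\}=t'+\Theta(\omega)+\tilde O(N^{-3/8})$. The inner integral in (3.9) is therefore $y-\Theta(\omega)+\tilde O(N^{-3/8})$.

We now average over $(I_i,U_i^*)$. For fixed $\omega\in\Omega_1$, the vector $Z(u)$ is nonrandom and $R\{u,Z(u)\}$ has mean zero. This is the cancellation of the $N^{-1/4}$ term. Put $\Xi=\Theta-\varepsilon R\{u,Z(u)\}$. The complement of $\mathcal E$ is negligible because $|R|\le CN^{1/2}$, so
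$$P(\tilde M\le t+y)=\Phi_n(t)+\phi_n(t)y-\int_{\Omega_1}E\,\Xi(\omega)\,\mu_t(d\omega)+\tilde O(N^{-3/8}).\tag{3.10}$$

*Step 2: exceptional maxima.* On $\mathcal E$, $\Xi$ is the supremum, over $|v|\le L^CN^{-1/16}$ with $u+v\in\mathcal U$, of
$$\varepsilon G(u+v)-t+\varepsilon\big[R\{u+v,Z(u+v)\}-R\{u,Z(u)\}\big].\tag{3.11}$$
This vanishes at $v=0$ and is at most $-cav^2+\tilde O(N^{-1/4}|v|^{1/2}+N^{-1/2})$. Hence $0\le\Xi\lesssim N^{-1/3}a^{-1/3}$. By (3.6), we also have $\Delta\lesssim a^{-1/3}$ for regular $\omega$.

Lemma 3.3 implies that $\int a^{-1/3}d\mu_t\lesssim1$, which proves the bound on $\phi_n\Delta_n$. Splitting at $a=N^{-1/16}$, it also shows that the integral of $a^{-1/3}$ over a set of mass $\tilde O(N^{-1/16})$ is $\tilde O(N^{-1/24})$. Such sets contribute $\tilde O(N^{-3/8})$ to the integrals of both $E\Xi$ and $N^{-1/3}\Delta$.

Put $\rho_n=L^CN^{-1/8}$ with $C$ large. By Lemma 3.3 and (3.7), we may discard those $\omega$ for which

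- $a<N^{-1/16}$; or
- $u$ is interior but within $\rho_n$ of an end point; or
- $u$ is an end point and $|G'(u)|\le N^{-1/16}$.

For the remaining $\omega$, (3.11) is negative when $|v|>\rho_n$. At a remaining end point, $\varepsilon G(u+v)-t\le-N^{-1/16}|v|/2$ for $|v|\le\rho_n$. Thus $\Xi\lesssim N^{-7/16}$ there, while $\Delta=0$. It is now enough to prove that, uniformly over the remaining interior $\omega$,
$$E\Xi=N^{-1/3}\Delta+\tilde O(N^{-3/8}).\tag{3.12}$$

*Step 3: the Brownian approximation.* Fix such an $\omega$, and evaluate $c_i$, $d_{ik}$, $V$ and $\tau_{ik}=\tau_{ik}\{u,Z_k(u)\}$ at $u$. For $|v|\le\rho_n$, regularity and (2.2) give
$$\varepsilon G(u+v)-t=-J_tv^2/2+\tilde O(\rho_n^3),\qquad \tau_{ik}\{u+v,Z_k(u+v)\}=\tau_{ik}+vd_{ik}+\tilde O(\rho_n^2),$$
and $c_i(u+v)=c_i+O(\rho_n)$. By Lemma 3.1, with high probability (3.11) equals $\sum_iW_i(v)-J_tv^2/2+\tilde O(N^{-3/8})$ uniformly in $v$, where
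$$W_i(v)=\varepsilon N^{-1/2}c_i\sum_kw_k\big[\chi_{ik}\{N^{-1/2}(\tau_{ik}+vd_{ik})\}-\chi_{ik}(N^{-1/2}\tau_{ik})\big].$$

The $W_i$ are independent and centred, and at most $CN$ of them are nonzero. Up to sign, each bracket is the centred indicator that $I_i=1$ and $U_i^*$ lies in a certain interval. This event has probability $N^{-1/2}|vd_{ik}|$. The intervals are nested for the same $k$ and the same sign of $v$, and are otherwise disjoint. With $\varsigma_i^2=N^{-3/2}c_i^2\sum_kw_k^2|d_{ik}|$, it follows that
$$EW_i(v)W_i(v')=\varsigma_i^2EB(v)B(v')+\tilde O(N^{-2}\rho_n^2),\qquad E\sup_v|W_i(v)|^3\lesssim N^{-2}\rho_n .$$
The third moment bound also holds for $\varsigma_iB_i$, where the $B_i$ are independent copies of $B$. Note that $\sum_i\varsigma_i^2=N^{-1/2}V$.

We use Lindeberg's method with a smooth maximum, as in Chatterjee (2005). Restrict $v$ to a grid of mesh $N^{-1}$. By Lemma 3.1 and Brownian continuity, this changes the expected maxima for $\sum W_i$ and for $\sum\varsigma_iB_i$ by $\tilde O(N^{-1/2})$. The function
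$$(y_v)\mapsto N^{-3/8}\log\sum_v\exp\{N^{3/8}(y_v-J_tv^2/2)\}$$
is within $\tilde O(N^{-3/8})$ of $\max_v(y_v-J_tv^2/2)$. Its second and third partial derivatives have absolute sums $O(N^{3/8})$ and $O(N^{3/4})$. Replacing the $W_i$ by the $\varsigma_iB_i$ one at a time therefore changes its expectation by
$$\tilde O(N^{3/8}N^{-1}\rho_n^2+N^{3/4}N^{-1}\rho_n)=\tilde O(N^{-3/8}).$$
Hence
$$E\Xi=E\max_{|v|\le\rho_n}\{N^{-1/4}V^{1/2}B(v)-J_tv^2/2\}+\tilde O(N^{-3/8}).$$

If $V=0$, this is (3.12). Otherwise, rescale $v$ by $v_0=(N^{-1/4}V^{1/2}/J_t)^{2/3}$. The expectation becomes
$$N^{-1/3}V^{2/3}J_t^{-1/3}\,E\max_{|v|\le\rho_n/v_0}\{B(v)-v^2/2\}.$$
Since $V\lesssim1$ and $J_t\ge cN^{-1/16}$, we have $\rho_n/v_0\ge L$ when the constant in $\rho_n$ is large. Also $E\sup_{|v|\ge L}\{B(v)-v^2/2\}_+=O(n^{-1})$. This proves (3.12), and (3.10) completes the proof. ∎

Taking $y=0$, and using monotonicity for $t$ outside the stated range, gives the following bound.

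**Corollary 3.1.** *Under Conditions* (i)–(v), *almost surely for all large $n$,*
$$\sup_t|P(M_n\le t\mid X)-\Phi_n(t)|\le(\log n)^C(nh)^{-1/3}.$$

We next evaluate the correction and show that the exponent cannot be improved. Define
$$\mathcal D(v,v')=-z(v)^TK_p'(v')-z'(v)^TK_p(v'),\qquad D(v)=\int\mathcal D(v,v')K_*(v')\,dv',$$
$$C_w=\sum_kw_k^2|(\Gamma w)_k|,\qquad \kappa=c_*\left(\frac{C_w\int K_*^2|D|}{\|K_*'\|}\right)^{2/3}\frac1{|\mathcal X|}\int_{\mathcal X}g(x)^{-1/3}dx .$$

**Theorem 3.2.** *Suppose that Conditions* (i)–(v) *hold. Fix $0<\pi_0<1$ and let $\Phi_n(t)=\pi_0$. Then, almost surely,*
$$t^2\sim2\log(1/h),\qquad\phi_n(t)\sim t\,\pi_0\log(1/\pi_0),\qquad\Delta_n(t)=\{\kappa+o(1)\}t^{1/3},$$
*and* (1.2) *holds. If $p\ge1$ then, whether or not $\kappa>0$, there is a constant $c>0$ such that, almost surely for all large $n$,*
$$P(M_n\le t\mid X)\le\pi_0-c\{\log n/(nh)\}^{1/3}.$$

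*Proof.* For interior $u$, realise $\zeta^0$ as the projection of $\zeta$. Let $t'\ge t$, and consider the constraints $|\langle\ell(u'),t'\ell(u)+\zeta^0\rangle|\le t'$ which define $\{t_0\le t'\}$.

For $|u'-u|\ge2$ they reduce to $|G(u')|\le t'$. Call the event that all of these hold $\mathcal F_u$. Its probability is $\Phi_n(t')+O(e^{-t'^2/2})$. For $|u'-u|<2$, Taylor's theorem gives
$$|\langle\ell(u'),\zeta^0\rangle|\le|u'-u|^2\sup_{|u''-u|\le2}|\langle\ell''(u''),\zeta^0\rangle|.$$
The supremum has bounded mean because $\ell''$ is bounded and Lipschitz. By (3.5), these constraints all hold with probability $1-O(1/t')$. So $\{t_0\le t'\}$ and $\mathcal F_u$ differ by an event of probability $o(1)$, uniformly in $u$ and $t'\ge t$.

Put $\Lambda(t')=\pi^{-1}e^{-t'^2/2}\int_{\mathcal U}|\ell'|$. The end points are negligible since $|\mathcal U|\to\infty$, so (3.7) gives
$$\phi_n(t')=\{1+o(1)\}\,t'\Lambda(t')\Phi_n(t')$$
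uniformly in $t'\ge t$. Dividing by $\Phi_n$ and integrating from $t$ to $\infty$ shows that $\Lambda(t)\to\log(1/\pi_0)$. This proves the first two assertions. Also, with $\varepsilon$ a random sign,
$$\phi_n(t)\Delta_n(t)=c_*\pi^{-1}e^{-t^2/2}\int_{\mathcal U}|\ell'|^{-1}E\big[V^{2/3}J_t^{2/3}1(t_0\le t)\big]\,du.\tag{3.13}$$

By (2.1) and (2.2),
$$d_{ik}(u)=N^{-1/2}\sum_{l:|u_l-u|<1}\{g^{-1}\mathcal D(u_i-u,u_l-u)+o(1)\}\zeta_{lk}+o(t),\tag{3.14}$$
where the $o(\cdot)$ terms are nonrandom. In the original coordinates, the vector $\ell(u)$ has entries $N^{-1/2}c_l(u)(\Gamma w)_k$. At $\zeta_t(\omega)$ we therefore have
$$d_{ik}=\varepsilon tg^{-1/2}(\Gamma w)_kD(u_i-u)+o(t)$$
in mean square under $P_u$. In the same sense, and uniformly in $u$,
$$V=tg^{-1/2}C_w\int K_*^2|D|+o(t),\qquad J_t=t\|K_*'\|^2+o(t).$$
Substituting in (3.13) gives $\Delta_n(t)=\{\kappa+o(1)\}t^{1/3}$. Theorem 3.1 then gives (1.2).

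For the last assertion it suffices to show that $\Delta_n(t)\ge ct^{-1/3}$. Since $w^T\Gamma w=1$ implies $C_w>0$, this is clear unless $D\equiv0$. So suppose that $D\equiv0$.

Let $\Upsilon(v)$ be the squared $L^2$ distance from $\mathcal D(v,\cdot)$ to the span of $K_*$ and $K_*'$. It is a polynomial in $v$, and we claim that it is not identically zero. Otherwise, since $D\equiv0$ and $K_*\perp K_*'$, every $\mathcal D(v,\cdot)$ would be a multiple of $K_*'$. But
$$\mathcal D(v,v')=-z(v)^TS_p^{-1}z(v')K'(v')+K(v')\times(\text{a polynomial in }v').$$
For $p\ge1$, the span of these functions thus contains $K'+KP_0$ and $v'K'+KP_1$ for some polynomials $P_0,P_1$. These two functions are linearly independent. Indeed, a nontrivial relation would make $(\log K)'$ bounded near one of $\pm1$, where $K$ vanishes. This proves the claim.

Let $d_{ik}^0$ be the part of $d_{ik}$ which is linear in $\zeta^0$, and let $V_0$ be $V$ computed from the $d_{ik}^0$. By (3.14), $\sum_kw_kd_{ik}^0$ is centred normal with variance $g^{-1}\Upsilon(u_i-u)+o(1)$. Hence $EV_0\ge c$, while $EV_0^2\le C$. The triangle inequality gives $V(\zeta^0)+V(-\zeta^0)\ge2V_0$. By symmetry and the Paley–Zygmund inequality, $P_u(V\ge c)\ge c$.

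Finally, $V$ depends only on the $\zeta_l$ with $|u_l-u|<1$, so it is independent of $\mathcal F_u$. The expectation in (3.13) is therefore at least $ct^{2/3}$, and $\Delta_n(t)\ge ct^{-1/3}$. ∎

### 3.2. Remarks

**Remark 1.** Welsh (1996) defines the bias through the root of the expected estimating equations. The proof of Lemma 3.2 shows that $E\Psi_k(u,\theta)=-\theta+\tilde O(N^{-1/2})$. By the same convexity argument, using that root in place of $\gamma_k$ changes $T_n$ by $\tilde O(N^{-1/2})$. Our results therefore hold for his centring as well.

**Remark 2.** For a fixed nominal coverage, Theorems 3.1 and 3.2 show that the critical value $t+N^{-1/3}\Delta_n(t)$ has coverage error $\tilde O(N^{-3/8})$. The simpler value $t+\kappa(t/N)^{1/3}$ has error $o\{(\log^2n/N)^{1/3}\}$. For a single quantile, $C_w=\{\alpha(1-\alpha)\}^{-1/2}$, so $\kappa$ does not depend on $m$, $s$ or $F$. We do not claim that the exponent $3/8$ is sharp.

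**Remark 3.** Our conditions on $K$, $f$ and $h$ are stronger than those needed for first order results at a point. Condition (iii) admits the triweight kernel but not the Epanechnikov kernel. Condition (v) admits undersmoothing and the bandwidth of order $n^{-1/(2p+3)}$, which is optimal for $p-r$ odd. It excludes the order $n^{-1/(2p+5)}$, which is optimal for $p-r$ even. We have not treated boundary points, vector covariates, or the further error from estimating the bias and variance.

## 4. Examples

Both examples use local linear fits to estimate the function itself, so $p=1$ and $r=0$. With $m_2=\int v^2K$, we have $K_*=K/\|K\|$ and $D(v)=-v\|K\|/(2m_2)$. Thus
$$\kappa=c_*\left(\frac{C_w\int|v|K(v)^2dv}{2m_2\|K'\|}\right)^{2/3}\frac1{|\mathcal X|}\int_{\mathcal X}g^{-1/3},$$
which is positive for every admissible kernel.

**• The running median**

Here $C_w=2$. For the triweight kernel $K(v)=\frac{35}{32}(1-v^2)_+^3$, we have $m_2=1/9$, $\|K'\|^2=35/11$ and $\int|v|K^2=175/1024$. If the design is uniform on $[0,1]$ and $\mathcal X\subset(0,1)$, then $\kappa\approx0.90$. The coverage of the nominal 95% Gaussian band then falls short by an amount asymptotic to about
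$$0.044\,\{2\log(1/h)\}^{2/3}(nh)^{-1/3},$$
for every error distribution satisfying (iv).

**• The running interquartile range**

Take $(\alpha_1,\alpha_2)=(1/4,3/4)$ and $(A_1,A_2)=(-1,1)$, so that $Q$ is a multiple of the spread function. If $f_1=f_2$, as for symmetric errors, then $w=(-2,2)^T$ and $\Gamma w=(-1/4,1/4)^T$. Again $C_w=2$, so the band for the spread has the same leading coverage error as the band for the median.
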